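# Subsampling in Gaussian Longitudinal Models: A Short Proof of a Corrected Limit Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract**

Subsampling probabilities for large data sets are often chosen to minimize an asymptotic variance, so they rest on a limit theorem. For the Gaussian linear model with compound symmetric errors, Wang, Wang and Ravishanker (2023) stated that the subsample estimator is conditionally asymptotically normal around the full-data maximum likelihood estimator. This paper gives a short proof based on the linearity of the log-likelihood in one matrix of second moments. It needs no third derivatives, no general consistency theorem and no compactness. The statement itself requires a correction, since two examples show that it can fail under its five printed assumptions. Under those assumptions, with the true parameter an interior point, we prove the linear expansion of the estimator. If the scaled covariance matrix of the subsample score also has a bounded inverse, we prove that the normal limit holds if and only if the sampling weights satisfy a Lindeberg condition. The original proof uses both additional conditions tacitly.

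**Keywords:** Large data; Lindeberg condition; Optimal subsampling

## 1 Introduction

When a study follows a very large number of subjects, fitting a model by iteration can be costly. One remedy is to fit it to a weighted random subsample. The distribution of the resulting approximation error then guides the choice of subjects.

For independent responses, Wang et al (2018) obtained this distribution in logistic regression, and Ai et al (2021) obtained it in generalized linear models. Wang et al (2022) treated general concave objectives, assuming identically distributed data, a compact parameter space and bounded sampling weights. For longitudinal data, Wang et al (2023), hereafter WWR, studied the joint maximum likelihood estimator (MLE) of the regression and covariance parameters. Related work covers generalized estimating equations (Han and Fu, 2023; Li et al, 2025), quantile regression (Li et al, 2026) and response-free sampling (Shan et al, 2026). We know of no other proof for the setting of WWR, where the objective is not concave and the weights may be unbounded.

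Their model is

$$
y_i=X_i\beta+\varepsilon_i,\qquad i=1,\dots,m, \tag{1}
$$

where $y_i$ holds the $n\ge2$ responses of subject $i$, and $X_i$ is a nonrandom $n\times d$ matrix whose first column is $\mathbf 1$. The dimensions $n$ and $d$ are fixed. The errors are independent $\mathcal N(0,V)$ vectors with

$$
V=\sigma^2\{(1-\rho)I+\rho\mathbf 1\mathbf 1'\},\qquad \xi=(\sigma^2,\rho)'. \tag{2}
$$

To prove their Theorem 1, WWR bound the variance of the Hessian block by block, expand the squared log-likelihood, invoke a consistency theorem on a compact set, and compute third derivatives through fourteen auxiliary matrices. We replace all of this with one Chebyshev bound for a moment matrix, the inequality $\mu-1-\log\mu\ge0$, and continuity. A separate elementary lemma removes the compactness assumed in their proof.

The theorem cannot be proved exactly as printed, because it is false in that form. We prove its conclusion after making explicit two conditions on which the original argument relies, and we show that neither can be deleted.

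The ingredients are classical. Reducing a statistic to sample moments is familiar from Bhattacharya and Ghosh (1978) and, for covariance structures, from Browne (1984) and Shapiro (1984). The discrepancy in our consistency step is the entropy loss of James and Stein (1961). Grouping observations to control a likelihood near the boundary goes back to Kiefer and Wolfowitz (1956). Expanding the score and applying the Lindeberg–Feller theorem conditionally follows Wang et al (2018) and WWR.

Section 2 writes the likelihood in terms of moments. Section 3 states the theorem, Section 4 gives the two examples, and Section 5 concludes. The proofs of the general results are in the appendices.

## 2 The likelihood in longitudinal models

Write $\theta=(\beta',\xi')'$, and mark true values with the subscript $0$. The natural parameter space is

$$
\Omega=\mathbb R^d\times(0,\infty)\times(-1/(n-1),1).
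$$

We maximize over a set $\Theta$ that is closed in $\Omega$ and has $\theta_0$ in its interior. It may be compact, as in the proof of WWR, or it may be all of $\Omega$.

With $b=\beta-\beta_0$, the log-likelihood of subject $i$ is

$$
p_i(\theta)=-\tfrac12\left\{n\log2\pi+\log\det V+(\varepsilon_i-X_ib)'V^{-1}(\varepsilon_i-X_ib)\right\}. \tag{3}
$$

Let the vector $z_i$ list the entries of $X_i$ and $\varepsilon_i$, and put $T_i=z_iz_i'$. The last term of (3) is a quadratic form in $z_i$, and the intercept makes one entry of $T_i$ equal to $1$. Therefore

$$
p_i(\theta)=\operatorname{tr}\{A(\theta)T_i\} \tag{4}
$$

for a smooth matrix function $A$ on $\Omega$ that depends on neither $i$ nor $m$. We will not need a formula for $A$.

For any array $f_1,\dots,f_m$, write $\langle f\rangle=m^{-1}\sum_i f_i$. The full-data MLE $\hat\theta$ maximizes $M_m(\theta)=\langle p(\theta)\rangle$. Dots denote derivatives in $\theta$, and we put

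$$
e_i=y_i-X_i\hat\beta,\qquad \dot p_i=\dot p_i(\hat\theta),\qquad H=\ddot M_m(\hat\theta).
$$

Norms are Euclidean or Frobenius.

## 3 Subsample estimators for longitudinal models

Let $\eta_1,\dots,\eta_m>0$ sum to one. They may depend on the full data $\mathcal D_m$. If they also depend on a pilot sample, we include that sample in $\mathcal D_m$. Draw $r$ subjects independently with these probabilities, mark drawn values with a star, and define

$$
w_i=\frac1{m\eta_i},\qquad \langle f\rangle_*=\frac1r\sum_{j=1}^r w_j^*f_j^* .
$$

The subsample estimator $\tilde\theta$ maximizes $M_r^*(\theta)=\langle p(\theta)\rangle_*$. For both estimators, any measurable choice of global maximizer is allowed.

Let $\mathbb E_*$ denote expectation given $\mathcal D_m$. If the $f_i$ are functions of $\mathcal D_m$, a single draw satisfies $\mathbb E_*(w^*f^*)=\langle f\rangle$ and $\mathbb E_*\|w^*f^*\|^q=\langle w^{q-1}\|f\|^q\rangle$. In particular,

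$$
\langle\|f\|\rangle^2\le\langle w\|f\|^2\rangle,\qquad
\mathbb E_*\|\langle f\rangle_*-\langle f\rangle\|^2\le r^{-1}\langle w\|f\|^2\rangle. \tag{5}
$$

Limits are taken as $m\to\infty$ and $r=r_m\to\infty$, at any relative rate. The symbols $O_p$ and $o_p$ refer to the joint law of the data and the draws. Conditional convergence in law means that the bounded Lipschitz distance from the conditional law to its limit is $o_p(1)$. Adding an $o_p(1)$ term does not affect such convergence.

In this notation, the assumptions of WWR are as follows.

**Assumption 1** $\langle w\|X\|^4\rangle=O_p(1)$.

**Assumption 2** $\langle w\|e\|^4\rangle=O_p(1)$.

**Assumption 3** $\langle w^{1+\delta}\|X'e\|^{2+\delta}\rangle=O_p(1)$ for some $\delta>0$.

**Assumption 4** $\langle w^{1+\delta}\|e\|^{4+2\delta}\rangle=O_p(1)$ for some $\delta>0$.

**Assumption 5** $-H$ converges in probability to a positive-definite matrix.

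**Remark 1:** WWR print Assumption 5 without the minus sign. It is needed because the $\beta$-block of $H$ is $-\langle X'\hat V^{-1}X\rangle$. For models without an intercept, they also assume $\langle w\rangle=O_p(1)$. Our proof covers that case once a coordinate $1$ is appended to $z_i$.

As in WWR, let

$$
\Sigma_c=\frac1{rm^2}\sum_{i=1}^m\frac{\dot p_i\dot p_i'}{\eta_i},\qquad \Sigma=H^{-1}\Sigma_cH^{-1}.
$$

The two further conditions are nondegeneracy and a Lindeberg condition on the weights.

**Condition N** $(r\Sigma_c)^{-1}=O_p(1)$.

**Condition L** $\langle w\,1\{w>t\sqrt r\}\rangle=o_p(1)$ for every $t>0$.

**Theorem 1** *(a) Under Assumptions 1, 2 and 5, both $\hat\theta$ and $\tilde\theta$ converge in probability to $\theta_0$, and*

$$
\tilde\theta-\hat\theta=-H^{-1}\langle\dot p\rangle_*+o_p(r^{-1/2}). \tag{6}
$$

*(b) Suppose that Assumption 4 and Condition N also hold. Then, conditionally on $\mathcal D_m$,*

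$$
\Sigma^{-1/2}(\tilde\theta-\hat\theta)\xrightarrow{\mathcal L}\mathcal N(0,I) \tag{7}
$$

*if and only if Condition L holds.*

**Remark 2:** WWR assert (7) under Assumptions 1–5 alone. They rely on Condition N when they check Lindeberg's condition before standardizing, and when they multiply remainders by $\Sigma^{-1/2}$. Their check also omits the part of the score that does not involve $e_i$. Step 4 of Appendix A shows that the Lindeberg condition they need is equivalent to Condition L. Assumptions 2 and 3 are redundant: the first follows from Assumption 4 by Jensen's inequality, and the second from Assumptions 1 and 4 by (A5).

The two conditions hold automatically in the main cases of interest.

**Proposition 1** *Suppose that Assumptions 1–5 hold.*

*(i) Condition N holds if $\langle\|X\|^{2+\kappa}\rangle=O(1)$ for some $\kappa>0$.*

*(ii) Condition L holds if $\max_iw_i=O_p(1)$, or if $\eta_i\propto\|H^{-1}\dot p_i\|$, or if the $\eta_i$ are nonrandom.*

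The hypothesis in (i) is weaker than the covariate condition (12) of WWR. The cases in (ii) include their uniform, leverage-based and A-optimal probabilities, as well as the mixtures with the uniform distribution that they recommend in practice.

## 4 Examples and Analysis

We give two examples in which Assumptions 1–5 hold and (7) fails. Take $n=2$, $\Theta=\Omega$ and $r\le m$, and let $v=(1,-1)'/\sqrt2$. The design is $X_i=\mathbf 1$ in the first example and $X_i=(\mathbf 1,x_iv)$, with $\langle x^2\rangle\to1$, in the second.

The vectors $\mathbf 1$ and $v$ are eigenvectors of every $V$, so the model splits into two independent normal regressions with separate variances. Hence $\hat\beta$ is the least squares estimator and $\hat\beta-\beta_0=O_p(m^{-1/2})$. The matrix $H$ has one diagonal block for each regression coefficient and one for $\xi$, and $-H$ tends to the positive-definite limiting Fisher information. Thus Assumption 5 holds. By Remark 2, only Assumptions 1 and 4 remain to be checked.

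**Example 1 (Condition L cannot be deleted).** Let $k$ minimize $\|e_i\|$. Put $\eta_k=m^{-2}$, and $\eta_i=(m+1)/m^2$ for $i\ne k$. Then $w_k=m$ and all other weights are below one, so Assumption 1 holds.

The error density on $\mathbb R^2$ is bounded below near zero, so $\min_i\|\varepsilon_i\|=O_p(m^{-1/2})$. It follows that $\|e_k\|=O_p(m^{-1/2})$ and

$$
\langle w^2\|e\|^6\rangle\le m\|e_k\|^6+\langle\|e\|^6\rangle=O_p(1),
$$

which is Assumption 4. Condition N holds by Proposition 1. However, $\langle w\,1\{w>\sqrt r\}\rangle=1$, so (7) fails by Theorem 1(b). Subject $k$ is almost never drawn, yet it contributes a term of order one to $r\Sigma_c$.

**Example 2 (Condition N cannot be deleted).** Let $x_i=\sqrt{2k-1}$ if $i=k^2$ for an integer $k\ge1$, and $x_i=0$ otherwise. Then $\langle x^2\rangle=\lfloor\sqrt m\rfloor^2/m$. Put $\eta_1=m^{-7/4}$, and divide the remaining probability in proportion to $1+x_i^2$.

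Now $w_1=m^{3/4}$ and $w_i\le C/(1+x_i^2)$ for $i\ge2$, which gives Assumption 1. Since $\max_i\|e_i-\varepsilon_i\|=O_p(m^{-1/4})$, Assumption 4 holds with $\delta=1/3$. Condition L holds by Proposition 1.

With $u_i=v'e_i$, we have $\langle xu\rangle=0$ and

$$
\tilde\beta_2-\hat\beta_2=\frac{\langle xu\rangle_*}{\langle x^2\rangle_*},\qquad
r\Sigma_{22}=\frac{\langle wx^2u^2\rangle}{\langle x^2\rangle^2}\ge m^{-1/4}u_1^2 .
$$

Subject 1 is drawn with probability at most $m^{-3/4}$. If it is not drawn, then $\langle xu\rangle_*=\langle f\rangle_*$, where $f_i=x_iu_i1\{i\ge2\}$. Here

$$
\langle f\rangle=-u_1/m,\qquad \langle wf^2\rangle\le \frac Cm\sum_{k\le\sqrt m}u_{k^2}^2=O_p(m^{-1/2}).
$$

By (5), $\langle x^2\rangle_*\to1$ and $\sqrt r(\tilde\beta_2-\hat\beta_2)=O_p(m^{-1/4})$. Since $u_1\to v'\varepsilon_1$, which is almost surely nonzero, the ratio $(\tilde\beta_2-\hat\beta_2)/\Sigma_{22}^{1/2}$ tends to zero in probability. This ratio is the projection of the left side of (7) on a unit vector determined by $\mathcal D_m$, so (7) fails.

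## 5 Discussion

The subsample enters the likelihood only through $\langle T\rangle_*$. One variance bound for this matrix therefore controls the objective, the score and the Hessian together. Appendix A uses compound symmetry through only three facts: $V$ is smooth in $\xi$, $\xi$ is continuous in $V$, and $\log\det V$ has a nonzero gradient.

The formulas of WWR for optimal probabilities follow from the Cauchy–Schwarz inequality and are unaffected by the correction. When Condition N fails, the expansion (6) remains valid, but we do not characterize when (7) holds.

## Appendix A Proof of Theorem 1

We start with a bound on the estimators.

**Lemma 1** *Under Assumptions 1 and 5, $\tilde\theta$ exists with probability tending to one, and $\hat\beta$, $\tilde\beta$ and $\hat V^{-1}$ are $O_p(1)$.*

For compact $\Theta$, the case treated by WWR, this is immediate. Appendix B proves it for general $\Theta$. Below, limits of random quantities are in probability, and we discard events whose probability tends to zero.

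**Step 1: moments.** Since $\varepsilon_i=e_i+X_i(\hat\beta-\beta_0)$, Lemma 1 gives $\|T_i\|\le K(\|X_i\|^2+\|e_i\|^2)$ for all $i$, with $K=O_p(1)$. Assumptions 1 and 2 give $\langle w\|T\|^2\rangle=O_p(1)$. By (5) and Chebyshev's inequality,

$$
\langle\|T\|\rangle=O_p(1),\qquad \langle T\rangle_*-\langle T\rangle=O_p(r^{-1/2}). \tag{A1}
$$

In particular, $\langle1\rangle_*\to1$, and the nonrandom sequence $\langle\|X\|^2\rangle$ is bounded. Each entry of $\langle X\otimes\varepsilon\rangle$ therefore has mean zero and variance $O(1/m)$. Also, $\langle X'X\rangle\succeq\langle X'\hat V^{-1}X\rangle/\|\hat V^{-1}\|$. By Assumption 5 and Lemma 1, the eigenvalues of the nonrandom matrix $\langle X'X\rangle$ are thus bounded away from zero for large $m$.

Let $[f]$ stand for either $\langle f\rangle$ or $\langle f\rangle_*/\langle1\rangle_*$. These facts, the law of large numbers and (A1) show that, in both cases,

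$$
[\varepsilon\varepsilon']\to V_0,\qquad [X\otimes\varepsilon]\to0,\qquad [X'X]\succeq cI \tag{A2}
$$

for a constant $c>0$.

**Step 2: consistency.** By (3), the estimator corresponding to $[\,\cdot\,]$ minimizes

$$
\ell(\theta)=\log\det V+\operatorname{tr}\{V^{-1}S(b)\},\qquad S(b)=[(\varepsilon-Xb)(\varepsilon-Xb)']. \tag{A3}
$$

In this step, let $\theta$, $b$ and $V$ take their values at that minimizer. Since $b=O_p(1)$, (A2) gives

$$
R:=S(b)-[Xbb'X']=[\varepsilon\varepsilon'-Xb\varepsilon'-\varepsilon b'X']\to V_0 .
$$

Let $\mu_1,\dots,\mu_n>0$ be the eigenvalues of $R^{1/2}V^{-1}R^{1/2}$. Then

$$
\begin{aligned}
\sum_{k=1}^n(\mu_k-1-\log\mu_k)+b'[X'V^{-1}X]b
&=\ell(\theta)-\log\det R-n\\
&\le\ell(\theta_0)-\log\det R-n=o_p(1).
\end{aligned} \tag{A4}
$$

Every term on the left is nonnegative, so every term tends to zero. Hence each $\mu_k\to1$, and $V\to V_0$. This gives $\xi\to\xi_0$, because $\sigma^2=V_{11}$ and $\rho=V_{12}/V_{11}$. The quadratic term is at least $c\|b\|^2/\|V\|$, so $b\to0$. Both estimators are therefore consistent.

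**Step 3: linearization.** Both estimators now lie in an open ball around $\theta_0$ inside $\Theta$, so $\dot M_m(\hat\theta)=\dot M_r^*(\tilde\theta)=0$. Consequently,

$$
-\langle\dot p\rangle_*=H^*(\tilde\theta-\hat\theta),\qquad
H^*=\int_0^1\ddot M_r^*\{\hat\theta+u(\tilde\theta-\hat\theta)\}\,du .
$$

By (4), a partial derivative $\partial$ of any order satisfies

$$
\partial M_r^*=\operatorname{tr}\{(\partial A)\langle T\rangle_*\},\qquad
\partial M_m=\operatorname{tr}\{(\partial A)\langle T\rangle\},
$$

and $\partial A$ is continuous at $\theta_0$. So (A1) and Step 2 give both $H^*=H+o_p(1)$ and

$$
\langle\dot p\rangle_*=\dot M_r^*(\hat\theta)-\dot M_m(\hat\theta)=O_p(r^{-1/2}).
$$

Assumption 5 gives $(H^*)^{-1}=H^{-1}+o_p(1)$, and (6) follows. This proves (a).

**Step 4: the normal limit.** Call an array $f$ *Lindeberg* if, for every $t>0$,

$$
\mathbb E_*\big(\|w^*f^*\|^2\,1\{\|w^*f^*\|>t\sqrt r\}\big)=o_p(1).
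$$

This property passes to sums, and to arrays bounded in norm by $K\|f_i\|$ with $K=O_p(1)$. It holds whenever $\mathbb E_*\|w^*f^*\|^q=O_p(1)$ for some $q>2$. Condition L says that the constant array $1$ is Lindeberg.

By (3), $\dot p_i=g+h_i$, where $g$ is the gradient of $-\frac12\log\det V$ at $\hat\theta$, and

$$
\|h_i\|\le K(\|X_i\|\|e_i\|+\|e_i\|^2),\qquad K=O_p(1).
$$

The array $\|e\|^2$ is Lindeberg by Assumption 4. Define $q>2$ by $1/q=1/4+1/(4+2\delta)$, and write $|\cdot|_q$ for the $L^q$ norm under $\mathbb E_*$. Hölder's inequality and Assumptions 1 and 4 give

$$
\big|w^*\|X^*\|\|e^*\|\big|_q\le\big|w^*\|X^*\|^2\big|_2^{1/2}\,\big|w^*\|e^*\|^2\big|_{2+\delta}^{1/2}=O_p(1). \tag{A5}
$$

Thus $h$ is Lindeberg. The vector $g$ has a nonzero limit, since its $\sigma^2$-coordinate is $-n/(2\hat\sigma^2)$. Therefore

$$
\dot p\text{ is Lindeberg}\iff\text{Condition L holds}. \tag{A6}
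$$

Put $B=-(r\Sigma)^{-1/2}H^{-1}$ and $Y_j=Bw_j^*\dot p_j^*$. Given $\mathcal D_m$, the $Y_j$ are i.i.d. with mean zero and covariance $I$. By (4) and Step 1, $r\Sigma_c=\langle w\dot p\dot p'\rangle=O_p(1)$. Together with Condition N and Assumption 5, this shows that $(r\Sigma)^{-1/2}$, $B$ and $B^{-1}$ are $O_p(1)$. Hence (6) becomes

$$
\Sigma^{-1/2}(\tilde\theta-\hat\theta)=r^{-1/2}\sum_{j=1}^rY_j+o_p(1).
$$

For a triangular array with i.i.d. rows of mean zero and covariance $I$, the Lindeberg–Feller theorem states that $r^{-1/2}\sum_jY_j$ converges in law to $\mathcal N(0,I)$ if and only if

$$
\mathbb E\big(\|Y_1\|^2\,1\{\|Y_1\|>t\sqrt r\}\big)\to0\quad\text{for every }t>0
$$

(Kallenberg, 2002, Theorem 5.12, applied to linear combinations). We apply it to the conditional laws, using the fact that convergence in probability is equivalent to almost sure convergence along a further subsequence of every subsequence. Thus (7) holds exactly when $B\dot p$ is Lindeberg, which is equivalent to $\dot p$ being Lindeberg. Now (A6) proves (b). □

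## Appendix B Proof of Lemma 1 without compactness

Use the notation of (A3), and let $\gamma=\inf_b\lambda_{\min}\{S(b)\}$. Assumption 1 and the intercept give $\langle w\rangle=O_p(1)$, so $\langle1\rangle_*\to1$ by (5). We first show that $1/\gamma=O_p(1)$ for both averages.

For a fixed list $\mathcal I=(i_1,\dots,i_s)$ of subjects with $s\ge nd+n$, put

$$
\phi(\mathcal I)=\inf_b\lambda_{\min}\Big\{\sum_{j=1}^s(\varepsilon_{i_j}-X_{i_j}b)(\varepsilon_{i_j}-X_{i_j}b)'\Big\}.
$$

The $s\times n$ matrix with rows $(X_{i_j}b)'$ has its columns in a nonrandom $nd$-dimensional subspace that does not depend on $b$. Projecting on the orthogonal complement removes $b$. If the subjects are distinct, normality therefore gives

$$
\phi(\mathcal I)\ge\lambda_{\min}(W), \tag{B1}
$$

where $W$ is distributed as a sum of $s-nd$ independent copies of $\varepsilon_1\varepsilon_1'$. Taking all $m$ subjects shows that $\gamma\ge\lambda_{\min}(V_0)-o_p(1)$ for the full data.

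For the subsample, take $s=nd+n$, so that $W$ is almost surely nonsingular. Given $\alpha>0$, choose $c>0$ with $P\{\lambda_{\min}(W)<c\}\le\alpha$. Only a vanishing fraction of the $m^s$ lists contain a repetition. By (B1) and Markov's inequality, with probability at least $1-4\alpha-o(1)$, at most a quarter of all lists have $\phi<c$. Moreover, at most $m/(4s)$ subjects have $w_i<1/(4s)$, so at most a quarter of all lists contain such a subject.

Let $G$ be the set of lists with neither defect, and let $\pi_G$ be the conditional probability that $s$ draws form a list in $G$. On the event above, the Cauchy–Schwarz inequality gives

$$
\frac{m^{2s}}4\le|G|^2\le\pi_G\Big(\sum_i\eta_i^{-1}\Big)^s=\pi_G\,m^{2s}\langle w\rangle^s .
$$

Divide the subsample into $\lfloor r/s\rfloor$ disjoint blocks of $s$ draws. By Chebyshev's inequality, a fraction $\pi_G+o_p(1)$ of them lie in $G$. Each such block contributes at least $cI/(4sr)$ to $\langle1\rangle_*S(b)$, for every $b$. On the same event, then,

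$$
\gamma\ge \frac{c}{16s^2\langle w\rangle^s}-o_p(1).
$$

Since $\alpha$ was arbitrary, $1/\gamma=O_p(1)$.

For both averages, Markov's inequality gives $[\|\varepsilon\|^2]=O_p(1)$, and hence $\ell(\theta_0)=O_p(1)$. On the set $\{\theta:\ell(\theta)\le\ell(\theta_0)\}$, the eigenvalues $\nu_k$ of $V$ satisfy

$$
\sum_{k=1}^n(\log\nu_k+\gamma/\nu_k)\le\ell(\theta_0).
$$

For each $a>0$, the function $\log\nu+a/\nu$ is bounded below and tends to infinity at $0$ and at $\infty$. So $V$ and $V^{-1}$ are $O_p(1)$, uniformly on this set. By (A3), the same holds for $\operatorname{tr}S(b)$, and therefore for

$$
b'[X'X]b\le2\operatorname{tr}S(b)+2[\|\varepsilon\|^2].
$$

In particular, $\hat V^{-1}=O_p(1)$. As in Step 1, Assumption 5 then bounds the eigenvalues of $\langle X'X\rangle$ away from zero. Assumption 1 and (5) carry this bound over to $\langle X'X\rangle_*$. Hence $b=O_p(1)$ uniformly on the set, for both averages. With probability tending to one, the set is thus a compact subset of $\Omega$, and the minimum over $\Theta$ is attained. □

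## Appendix C Proof of Proposition 1

*(i)* Let $\dot p_i^0=\dot p_i(\theta_0)$. By (4), (A1) and consistency, $\langle\|\dot p-\dot p^0\|\rangle=o_p(1)$. By (5), uniformly over unit vectors $a$,

$$
(a'r\Sigma_ca)^{1/2}\ge\langle|a'\dot p|\rangle=\langle|a'\dot p^0|\rangle+o_p(1).
$$

The $\dot p_i^0$ are independent, and $\langle\mathbb E\|\dot p^0\|^{2+\kappa}\rangle=O(1)$. Chebyshev's inequality gives $\langle|a'\dot p^0|\rangle-\langle\mathbb E|a'\dot p^0|\rangle=o_p(1)$ for each $a$. This difference has an $O_p(1)$ Lipschitz constant in $a$, so the convergence is uniform on the unit sphere.

The matrix $\langle\mathbb E\,\dot p^0\dot p^{0\prime}\rangle$ is block diagonal. Its first block is $\langle X'V_0^{-1}X\rangle$, whose eigenvalues are bounded away from zero by (A2). Its second block is the fixed matrix with entries $\frac12\operatorname{tr}(V^{-1}\partial_{\xi_j}V\,V^{-1}\partial_{\xi_k}V)$ at $\xi_0$. This is positive definite because the two derivatives of $V$ are linearly independent. For some $c>0$ and all large $m$, Hölder's inequality now gives

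$$
c\le\langle\mathbb E(a'\dot p^0)^2\rangle\le\langle\mathbb E|a'\dot p^0|\rangle^{\kappa/(1+\kappa)}\,\langle\mathbb E\|\dot p^0\|^{2+\kappa}\rangle^{1/(1+\kappa)} .
$$

So $\langle\mathbb E|a'\dot p^0|\rangle$ is bounded away from zero uniformly in $a$, which proves Condition N.

*(ii)* The first case is immediate, since $r\to\infty$. In the second case, $w_i\|H^{-1}\dot p_i\|=\langle\|H^{-1}\dot p\|\rangle=O_p(1)$ for every $i$. So $\dot p$ is Lindeberg, and (A6) applies.

In the third case, use

$$
1\{\|\varepsilon_i\|>1\}\le2\|e_i\|^2+2\|\hat\beta-\beta_0\|^2\|X_i\|^2 .
$$

The first term on the right is Lindeberg by Assumption 4. The second is Lindeberg because $\|\hat\beta-\beta_0\|^4\langle w\|X\|^4\rangle=o_p(1)$. Hence

$$
\langle w\,1\{w>t\sqrt r\}\,1\{\|\varepsilon\|>1\}\rangle=o_p(1).
$$

This variable is at most $\langle w\rangle$, which is nonrandom and bounded, so its expectation tends to zero. That expectation equals $P(\|\varepsilon_1\|>1)\langle w\,1\{w>t\sqrt r\}\rangle$, and Condition L follows. □

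## References

Ai M, Yu J, Zhang H, Wang H (2021) Optimal subsampling algorithms for big data regressions. Statistica Sinica 31:749–772

Bhattacharya RN, Ghosh JK (1978) On the validity of the formal Edgeworth expansion. Annals of Statistics 6:434–451

Browne MW (1984) Asymptotically distribution-free methods for the analysis of covariance structures. British Journal of Mathematical and Statistical Psychology 37:62–83

Han H, Fu L (2023) Optimal subsampling algorithm for the marginal model with large longitudinal data. arXiv:2311.08812

James W, Stein C (1961) Estimation with quadratic loss. In: Proceedings of the Fourth Berkeley Symposium on Mathematical Statistics and Probability, vol 1, pp 361–379

Kallenberg O (2002) Foundations of Modern Probability, 2nd edn. Springer

Kiefer J, Wolfowitz J (1956) Consistency of the maximum likelihood estimator in the presence of infinitely many incidental parameters. Annals of Mathematical Statistics 27:887–906

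Li C, Zhang J, Yuan X (2025) Optional subsampling for generalized estimating equations in growing-dimensional longitudinal data. arXiv:2508.20803

Li C, Zhang J, Yuan X (2026) Optimal Poisson subsampling for quantile regression with large-scale longitudinal data. arXiv:2606.23363

Shan J, Wang L, Wang H (2026) Optimal response-free cluster subsampling for longitudinal data under measurement constraints. Statistica Sinica, in press, doi:10.5705/ss.202026.0022

Shapiro A (1984) A note on the consistency of estimators in the analysis of moment structures. British Journal of Mathematical and Statistical Psychology 37:84–88

Wang H, Zhu R, Ma P (2018) Optimal subsampling for large sample logistic regression. Journal of the American Statistical Association 113:829–844

Wang J, Zou J, Wang H (2022) Sampling with replacement vs Poisson sampling: a comparative study in optimal subsampling. arXiv:2205.08588

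Wang Z, Wang H, Ravishanker N (2023) Subsampling in longitudinal models. Methodology and Computing in Applied Probability 25:35
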